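\documentclass[a4paper,11pt]{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\Prob}{\mathrm{Prob}}

\begin{document}
\title{A Short Convergence Proof for\\ Monte Carlo Co-Ordinate Ascent Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Monte Carlo Co-ordinate Ascent Variational Inference (MC-CAVI) substitutes simulated averages for the expectations that co-ordinate ascent cannot evaluate exactly. Ye, Beskos, De Iorio and Hao showed that, when started near an isolated local maximiser of the evidence lower bound (ELBO), the algorithm comes within any given distance of that maximiser in a bounded number of iterations, with probability tending to one as the Monte Carlo size grows. Their proof, modelled on that of Chan and Ledolter for Monte Carlo EM, traps the random iterates in an invariant set and counts their gains in ELBO. We give a simpler proof under the same assumptions, in which the ELBO is never evaluated at a random point. Maximising the ELBO over the nearby part of the closure of an exact trajectory shows that this closure contains the maximiser. A single inequality then carries the conclusion over to the Monte Carlo iterates.
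\end{abstract}

\section{Introduction}

Variational Inference (VI) \citep{jordan, blei} turns the computation of a posterior distribution into an optimisation problem. For data $x$ and latent variables $z$, one looks within a chosen family for the density $q$ with the smallest Kullback-Leibler divergence from $p(z|x)$ or, equivalently, with the largest evidence lower bound,
\begin{equation*}
\mathrm{ELBO}(q)=\mathbb{E}_q[\log p(z,x)-\log q(z)].
\end{equation*}
Over a mean-field family, $q(z)=\prod_{i=1}^b q_i(z_i)$, the factors can be optimised one at a time. This is Co-ordinate Ascent VI (CAVI) \citep{bishop}. Each update involves an expectation, and estimating the intractable ones from $N$ simulated values gives Monte Carlo CAVI (MC-CAVI).

Simulation error means that an MC-CAVI update can lower the ELBO. The main theorem of \citet[Theorem~1]{ye} says that, for large $N$ and a good enough starting value, the algorithm is nevertheless very likely to pass close to a local maximiser. Its proof recovers a quantitative form of the ascent property for the random updates. The point of the present paper is that no such recovery is needed.

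This paper contributes the following.
\begin{itemize}
\item[(i)] We prove the theorem of \citet{ye} from its original assumptions in three short steps, without any auxiliary lemma. The argument needs no invariant set for the random iterates, no lower bound on the gain per iteration, and not even the convergence of CAVI.
\item[(ii)] We obtain a slightly sharper conclusion: the iteration at which MC-CAVI is close to the maximiser can be fixed in advance.
\item[(iii)] We check that the by-products of the earlier argument are retained. Uniformity of the limit in the starting value and asymptotic stability of CAVI each follow in a few lines.
\end{itemize}

\begin{remark}[Earlier Work]
The theorem goes back to \citet{chan}, who proved it for the Monte Carlo EM algorithm. \citet[Section~4.1]{neath} gives an exposition of their result, and \citet{ye} adapt their argument to MC-CAVI. That argument is the simplest earlier proof known to us. \citet{fort} prove almost sure convergence of Monte Carlo EM with growing sample sizes, under different hypotheses. For exact updates, see \citet{romero} on EM, and \citet{caprio} and \citet{pati} on CAVI.

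The devices we combine are classical. The neighbourhood in Step~1 is the usual level set of Lyapunov's method. Step~2 takes an extremum over a compact set and applies the map once more, as in the textbook proof of the fixed point theorem of \citet{edelstein}; its conclusion is of the type found in \citet{zangwill} and \citet{lasalle}. Step~3 is an elementary case of the principle that convergence of transition kernels gives convergence of Markov chains over a finite horizon \citep{karr}. We claim only the resulting proof, which does not invoke any of these results.
\end{remark}

Section~\ref{sec:alg} sets out the algorithm, the assumptions and the results, and compares the two proofs. Section~\ref{sec:disc} comments on the scope of the argument. The proofs are in the appendices.

\section{MC-CAVI Algorithm}
\label{sec:alg}

\subsection{Description of the Algorithm}

An iteration of CAVI runs through the blocks $i=1,\ldots,b$ and sets
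\begin{equation*}
q_i(z_i)\propto\exp\big\{\mathbb{E}_{-i}[\log p(z_i,z_{-i},x)]\big\},
\end{equation*}
where $\mathbb{E}_{-i}$ integrates the remaining blocks $z_{-i}$ against their current variational densities. For the blocks where this expectation is unavailable, MC-CAVI simulates $z_{-i}^{(1)},\ldots,z_{-i}^{(N)}$ from those densities, typically by Markov chain Monte Carlo, and sets instead
\begin{equation*}
q_i(z_i)\propto\exp\Big\{\frac1N\sum_{n=1}^N\log p(z_i,z_{-i}^{(n)},x)\Big\}.
\end{equation*}

\subsection{Theoretical Justification of MC-CAVI}

The four assumptions below are those of \citet{ye}, with the same numbering.

\begin{assumption}[Parametric Updates]
\label{ass:family}
Every variational density produced by either algorithm has the form $q(\lambda)=\prod_{i=1}^b q_i(\cdot\,|\lambda_i)$ for exactly one $\lambda=(\lambda_1,\ldots,\lambda_b)$ in a set $\Lambda=\Lambda_1\times\cdots\times\Lambda_b\subseteq\mathbb{R}^d$.
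\end{assumption}

\noindent An iteration of CAVI is then a map $M:\Lambda\to\Lambda$, with iterates $M^k$, $k\ge0$. An iteration of MC-CAVI sends $y\in\Lambda$ to a random point $\mathcal{M}_N(y)\in\Lambda$. We write $\lambda_N^k$ for the $k$th MC-CAVI iterate started from $\lambda_N^0=\lambda$. Thus,
\begin{equation}
\label{eq:chain}
\textrm{given }\lambda_N^k=y,\quad \lambda_N^{k+1}\textrm{ has the law of }\mathcal{M}_N(y).
\end{equation}
This is the sequence denoted $\mathcal{M}_N^k(\lambda)$ by \citet{ye}, whose proof relies on the same reading when it multiplies one-step probabilities. We abbreviate
\begin{equation*}
L(\lambda):=\mathrm{ELBO}(q(\lambda)).
\end{equation*}

\begin{assumption}[Continuity]
\label{ass:cont}
The set $\Lambda$ is open, and both $L$ and $M$ are continuous on it.
\end{assumption}

\noindent By an isolated local maximiser we mean a point that is the only maximiser of $L$ on one of its neighbourhoods.

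\begin{assumption}[Strict Local Ascent]
\label{ass:ascent}
Each isolated local maximiser $\lambda^*$ of $L$ satisfies:
\begin{itemize}
\item[(i)] $M(\lambda^*)=\lambda^*$;
\item[(ii)] for some neighbourhood $V\subseteq\Lambda$ of $\lambda^*$ and all $y\in V\setminus\{\lambda^*\}$, both $L(y)<L(\lambda^*)$ and $L(y)<L(M(y))$.
\end{itemize}
\end{assumption}

\begin{assumption}[Consistency of One Monte Carlo Update]
\label{ass:mc}
For every compact $C\subseteq\Lambda$ and every $\varrho>0$,
\begin{equation*}
\lim_{N\to\infty}\,\sup_{y\in C}\,\Prob\big(\,|\mathcal{M}_N(y)-M(y)|\ge\varrho\,\big)=0.
\end{equation*}
\end{assumption}

The first assertion below is Theorem~1 of \citet{ye}, read in its stronger sense, with one $k_0$ serving all starting values.

\begin{theorem}
\label{th:main}
Under Assumptions \ref{ass:family}--\ref{ass:mc}, every isolated local maximiser $\lambda^*$ of $L$ has a neighbourhood $V_1$ with the following property. For each $\epsilon>0$ there is an integer $k_0$ such that, from every starting value $\lambda\in V_1$,
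\begin{equation}
\label{eq:main}
\lim_{N\to\infty}\Prob\big(\,|\lambda_N^k-\lambda^*|<\epsilon\textrm{ for some }k\le k_0\,\big)=1.
\end{equation}
In fact, there is a non-random $k=k(\lambda,\epsilon)\le k_0$ for which
\begin{equation}
\label{eq:fixed}
\lim_{N\to\infty}\Prob\big(\,|\lambda_N^k-\lambda^*|<\epsilon\,\big)=1.
\end{equation}
\end{theorem}

The next statement plays no part in proving Theorem~\ref{th:main}. It collects the by-products mentioned in the Introduction; part (ii) is Lemma~1 of \citet{ye}.

\begin{proposition}
\label{pr:extra}
Let $\lambda^*$ be an isolated local maximiser of $L$.
\begin{itemize}
\item[(i)] Under Assumptions \ref{ass:family}--\ref{ass:mc}, with $V_1$ and $k_0$ as constructed for Theorem~\ref{th:main}, the limit (\ref{eq:main}) is uniform over $\lambda\in V_1$.
\item[(ii)] Under Assumptions \ref{ass:family}--\ref{ass:ascent}, $\lambda^*$ is asymptotically stable: it has arbitrarily small neighbourhoods that $M$ maps into themselves, and $M^k(\lambda)\to\lambda^*$ for all $\lambda$ near $\lambda^*$.
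\end{itemize}
\end{proposition}

\noindent Appendix~\ref{app:main} proves Theorem~\ref{th:main}, and Appendix~\ref{app:extra} proves Proposition~\ref{pr:extra}.

\subsection{Comparison with the Earlier Proof}

The argument of \citet{chan}, in the form given by \citet[Appendices A and B]{ye}, has four stages:
\begin{itemize}
\item[(a)] a compact connected component of a level set of $L$ is shown to be invariant under $M$, within the proof of the stability lemma;
\item[(b)] a margin $\nu_2$ is found such that this set stays invariant when the updates are perturbed by less than $\nu_2$;
\item[(c)] constants $\nu,\nu_1$ are found such that, away from $\lambda^*$, every update perturbed by less than $\nu$ raises $L$ by more than $\nu_1$;
\item[(d)] the number of such updates is bounded through the oscillation of $L$, and the probability that all of them are accurate enough is bounded from below.
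\end{itemize}
Stages (b) and (c) are uniform estimates for perturbed updates, and each needs its own compactness argument. Neither appears in our proof, nor do the connectedness in (a) and the counting in (d). We apply the ascent inequality once, at one deterministic point. The Monte Carlo error is handled by inequality (\ref{eq:step}), which involves neither $L$ nor $\lambda^*$.

\section{Discussion}
\label{sec:disc}

The proof shows that Theorem~\ref{th:main} is essentially a statement about exact CAVI. From any starting value in $\Lambda$, the limit (\ref{eq:fixed}) holds at every iteration $k$ with $|M^k(\lambda)-\lambda^*|<\epsilon$. Any bound on the number of iterations that CAVI needs therefore serves as $k_0$, in place of the count in stage (d). Nothing specific to VI is used, so the proof also covers Monte Carlo EM whenever the log-likelihood and the updates satisfy Assumptions \ref{ass:cont}--\ref{ass:mc}. As in the original theorem, the number of iterations is fixed before $N$ grows; we make no claim about an indefinitely long run with fixed $N$.

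\appendix

\section{Proof of Theorem \ref{th:main}}
\label{app:main}

\begin{proof}
\emph{Step 1: the neighbourhood.} Take a closed ball $B\subseteq V$ centred at $\lambda^*$. As $M$ is continuous and fixes $\lambda^*$, a smaller concentric open ball $U$ has $M(U)\subseteq B$. The compact set $B\setminus U$ omits $\lambda^*$, so we can choose $c$ with $\max_{B\setminus U}L<c<L(\lambda^*)$. Then
\begin{equation*}
V_1:=\{y\in B: L(y)\ge c\}
\end{equation*}
is a compact neighbourhood of $\lambda^*$ contained in $U$. In particular, $M(V_1)\subseteq B$.

\medskip\noindent
\emph{Step 2: CAVI comes close to $\lambda^*$.} Let $\lambda\in V_1$, and let $F$ be the closure in $\Lambda$ of $\{M^k(\lambda):k\ge0\}$. By continuity, $M(F)\subseteq F$. Let $\mu$ maximise $L$ over the compact set $F\cap B$, which contains $\lambda$. Since $L(\mu)\ge L(\lambda)\ge c$, we have $\mu\in V_1$. Hence $M(\mu)\in F\cap B$, and so $L(M(\mu))\le L(\mu)$. Assumption~\ref{ass:ascent}(ii) forces $\mu=\lambda^*$. Thus $\lambda^*\in F$.

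Given $\epsilon>0$, the open sets $O_k:=\{y\in\Lambda:|M^k(y)-\lambda^*|<\epsilon\}$, $k\ge0$, therefore cover $V_1$. Choose $k_0$ so that $O_0,\ldots,O_{k_0}$ already do.

\medskip\noindent
\emph{Step 3: MC-CAVI follows CAVI.} We show by induction on $k$ that $\lambda_N^k\to M^k(\lambda)$ in probability as $N\to\infty$. This is trivial for $k=0$. Assume it for $k$, and put $a=M^k(\lambda)$. Given $\varrho>0$, take a closed ball $C\subseteq\Lambda$ centred at $a$ on which $|M(\cdot)-M(a)|<\varrho$. By (\ref{eq:chain}) and the triangle inequality,
\begin{equation}
\label{eq:step}
\Prob\big(|\lambda_N^{k+1}-M(a)|\ge2\varrho\big)\le\Prob\big(\lambda_N^k\notin C\big)+\sup_{y\in C}\Prob\big(|\mathcal{M}_N(y)-M(y)|\ge\varrho\big).
\end{equation}
The two terms on the right tend to $0$, by the induction hypothesis and Assumption~\ref{ass:mc} respectively. This completes the induction.

For $\lambda\in V_1$, take $k\le k_0$ with $\lambda\in O_k$. The limit in probability of $\lambda_N^k$ then lies in the open $\epsilon$-ball around $\lambda^*$, which gives (\ref{eq:fixed}) and hence (\ref{eq:main}).
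\end{proof}

\section{Proof of Proposition \ref{pr:extra}}
\label{app:extra}

\begin{proof}
Part (i): Otherwise there are sample sizes $N_j\to\infty$ and starting values $y_j\in V_1$ for which the probability in (\ref{eq:main}) is bounded away from $1$. Passing to a subsequence, we may assume that $y_j\to\lambda\in V_1$. This supplies the case $k=0$ of the induction in Step~3, so the runs started from $y_j$ satisfy $\lambda_{N_j}^k\to M^k(\lambda)$ in probability for every $k$. Taking $k\le k_0$ with $\lambda\in O_k$ gives a contradiction.

\medskip\noindent
Part (ii): Steps 1 and 2 do not use Assumption~\ref{ass:mc}. Since $M(V_1)\subseteq B$ and $L\circ M\ge L$ on $V$, we have $M(V_1)\subseteq V_1$. Repeating Step~1 with smaller balls $B$ gives arbitrarily small invariant neighbourhoods of $\lambda^*$. By Step~2, a CAVI trajectory started in the original $V_1$ enters each of them, and so converges to $\lambda^*$.
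\end{proof}

\end{document}
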